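# Exact Algorithms and Lower Bounds for Every Maximum Temporal Constraint Satisfaction Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximum constraint satisfaction problem over an arbitrary fixed finite temporal language. An instance is a multiset of constraints on $n$ variables, and the value of each constraint depends only on the order of its arguments, ties included. To every language we attach an explicitly computable integer $d$, its *degree*.

If $d=0$, the problem is trivial. If $d=1$, it is NP-hard and is solved by dynamic programming in $O^*(3^n)$ time, which recent hyperclique algorithms allow us to improve to $O^*((3-\epsilon)^n)$. If $d\ge 2$, the same algorithms give time $O^*(n^{cn})$ for some $c<1$ depending only on $d$. In that case, Max-$d$-SAT with $N$ variables reduces to the problem with only $(1+o(1))N/\log N$ variables. Hence, unless Max-2-SAT can be solved in $O^*(2^{O(N/\log N)})$ time, a language has a single-exponential algorithm if and only if its degree is at most one.

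For pure dynamic programming, modeled by $(\max,+)$-circuits, the dichotomy is unconditional: size $O(3^n)$ suffices when $d\le1$, and size $n^{n-o(n)}$ is necessary when $d\ge2$.

**Keywords and phrases** Temporal Constraints, Exact Algorithms, Dichotomy, Split-and-List, Tropical Circuits

## 1 Introduction

Many ranking, scheduling and clustering tasks ask for a placement of objects on a line that respects given comparisons as well as possible. A constraint is *temporal* if its value depends only on the order of its arguments. For a finite set $\Gamma$ of such constraints, Max-CSP($\Gamma$) asks for an assignment of maximum total value. Maximum Acyclic Subgraph, Correlation Clustering and Maximum Betweenness are all of this form.

Iwata and Yoshida [11] studied the point algebra $\{<,\le,=,\ne\}$. Although $n$ variables can be ordered in $n^{n-o(n)}$ ways, dynamic programming over subsets solves this problem in $O^*(3^n)$ time. They accelerated it by the split-and-list technique to $O^*(3^{\frac{\log5}{\log6}n})$. For which other languages is single-exponential time possible, and when can $3^n$ be beaten?

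The answer cannot be read from the arity. The relation $x<\min(y_1,\dots,y_k)$ admits an $O^*(2^n)$-time algorithm for every $k$. So does the language $\{x<y,\ x\ne y\vee z\ne w\}$, but adding $x\le y$ moves it to the hard side of our classification.

We treat every language, using two properties that can be checked from its table of values. A language is *cohesive* if a tie can beat the average of the two ways of breaking it. Its *degree* $d$ is, roughly, the largest number of local changes, made at separate places in the order, that interact in one constraint. The results are as follows.

| Language | Running time | Reduction from | $(\max,+)$-circuit size |
|---|---|---|---|
| $d=0$ | polynomial | | $O(1)$ |
| $d=1$, not cohesive | $O^*(2^n)$ | Max-2-SAT, $(1-o(1))n$ variables | $2^{n\pm o(n)}$ |
| $d=1$, cohesive | $O^*((3-\epsilon)^n)$ | Max-2-SAT, $(1-o(1))n$ variables | from $2^{n-o(n)}$ to $O(3^n)$ |
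| $d\ge2$ | $O^*(n^{cn})$, any $c>\eta_d$ | Max-$d$-SAT, $(1-o(1))n\log n$ variables | $n^{n-o(n)}$ |

Here $\eta_d$ is the normalized exponent of clique detection in $d$-uniform hypergraphs. It satisfies $\eta_2\le\omega/3$, where $\omega$ is the matrix multiplication exponent.

First, we give the algorithms. The bounds $\epsilon>0$ and $\eta_d<1$ rely on the recent hyperclique algorithms [1, 8], for which we allow bounded-error randomization. Thus the $3^n$ barrier is broken for every language of degree one. For the point algebra itself, our constant is worse than that of [11].

Next, we give the reductions, which are the main technical part. They assume nothing about the language: it need not contain $<$, $=$ or any negation. They also lose nothing in the exponent. For $d\ge2$, an $O^*(n^{cn})$-time algorithm for any one language of degree $d$ solves Max-$d$-SAT in $O^*(2^{cN+o(N)})$ time. The best exponent $c$ therefore lies between the exponents of Max-$d$-SAT and of $d$-uniform clique detection, whatever the arity. We do not determine it further. Our reductions repeat constraints polynomially many times, and they may repeat a variable within a constraint.

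Finally, we derive unconditional lower bounds for pure dynamic programming. In this model, exhaustive search is essentially optimal for every language of degree at least two. We also show that $3^n$ is optimal there for the point algebra, so the speed-up in [11] had to leave the model.

### 1.1 Related Works

Bodirsky and Kára [3] proved a P versus NP-complete dichotomy for temporal CSPs. Bodirsky, Bonnet and Semanišinová [2] extended it to valued constraints, and Liu and Meng [16] classified the counting problems. These results do not distinguish among exponential running times. Our criterion gives a direct proof of the finite-valued case of [2].

The closest earlier result is due to Kim and Gonçalves [14], who considered the constraints $x_1<\dots<x_k$. For $k\le3$, the dynamic programming of [4] takes $O^*(2^n)$ time. For $k\ge4$, they excluded time $2^{o(n\log n)}$ under the Exponential Time Hypothesis. For $k\ge6$, they also gave a reduction from $N\times N$ Clique [17]. We borrow from them the idea of storing a number as the position of a variable in a fixed chain.

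Two recent preprints [7, 19] report that the Exponential Time Hypothesis is false, which would remove the basis of the bound for $k=4$. We use neither the hypothesis nor its refutation. Our reductions start from Max-2-SAT with an unrestricted number of clauses and from $N\times N$ Clique. To our knowledge, no algorithms of time $2^{o(N)}$ and $N^{o(N)}$, respectively, are known for them; see [18] for a discussion of the latter.

Over the Boolean domain, Jansen and Włodarczyk [12] related Max-CSPs to Max-$d$-SAT through the degrees of polynomials. Our degree is an analogue for orders. Reducing optimization to clique detection goes back to Williams [21] and Lincoln et al. [15].

### 1.2 Organization

Section 2 defines the degree. Section 3 contains the algorithms, Section 4 the reductions, and Section 5 the bounds for $(\max,+)$-circuits.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Logarithms are binary. A function $f:\mathbb Q^\rho\to\mathbb Z_{\ge0}$ is *temporal* if its value is determined by the comparisons among its arguments. Temporal relations are the $0/1$-valued case. A *language* $\Gamma$ is a fixed finite set of temporal functions, and $k$ denotes its maximum arity.

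**Max-CSP($\Gamma$)**
**Input:** A set $V$ of $n$ variables and a multiset of $m$ constraints $f(v_1,\dots,v_\rho)$, where $f\in\Gamma$ and $v_1,\dots,v_\rho\in V$ need not be distinct.
**Output:** An assignment $x:V\to\mathbb Q$ maximizing the sum of the values of the constraints.

The notation $O^*(\cdot)$ hides factors polynomial in the input size. We regard an instance as a function of the assignment, so instances can be added and multiplied by nonnegative integers. An assignment matters only through its *weak order*, the increasing sequence of its *blocks* of equal variables.

We close $\Gamma$ under permuting and identifying arguments. This keeps it finite and does not change the problem. A constraint whose variables meet $\rho$ blocks then has value $g(1,\dots,\rho)$ for the corresponding $g\in\Gamma$.

Let $g\in\Gamma$ have arity $\rho$. A *site* is an index $j\in[\rho-1]$, and a set $J$ of sites is *separated* if it has no two consecutive elements. For $T\subseteq J$, obtain $t^=_T$ from $(1,\dots,\rho)$ by replacing the entry $j+1$ with $j$ for each $j\in T$. Obtain $t^>_T$ by exchanging these two entries instead. The *merge difference* and the *swap difference* are

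$$\Delta^=_Jg=\sum_{T\subseteq J}(-1)^{|T|}g(t^=_T),\qquad \Delta^>_Jg=\sum_{T\subseteq J}(-1)^{|T|}g(t^>_T).$$

For a single site $j$, we abbreviate $g_<=g(1,\dots,\rho)$, $g_==g(t^=_{\{j\}})$ and $g_>=g(t^>_{\{j\}})$.

▶ **Definition 1 (Degree).** A language is *degenerate* if constant tuples maximize all its functions. It is *cohesive* if $2g_=>g_<+g_>$ for some function and site. It is *symmetric* if $g_<=g_>$ for all functions and sites.

Let $\Delta$ mean $\Delta^=$ for a cohesive language and $\Delta^>$ otherwise. The *degree* of a nondegenerate language is the largest $|J|$ such that $J$ is separated and $\Delta_Jg\ne0$ for some $g\in\Gamma$. A degenerate language has degree $0$.

The degree is at most $k/2$. A cohesive nondegenerate language has degree at least one. In a symmetric language, values depend only on which arguments are equal.

Expanding at one site writes an $r$-site difference as the difference of two $(r-1)$-site differences of functions in $\Gamma$. Hence a language of degree $d$ has a nonzero $r$-site difference for every $1\le r\le d$.

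We use one external result. For $\ell=3$, it is fast matrix multiplication.

▶ **Theorem 2** ([1, 8]; see also [6]). *For every $\ell\ge3$, there is $\delta>0$ such that an $\ell$-clique in an $(\ell-1)$-uniform hypergraph with $M$ vertices can be detected in $O(M^{\ell-\delta})$ time.*

Let $\eta_d$ be the infimum of all $c$ such that, for some $\ell>d$ with $c\ell\ge d$, an $\ell$-clique in a $d$-uniform hypergraph can be detected in $O(M^{c\ell})$ time. Then $\eta_2\le\omega/3$, and $\eta_d<1$ by Theorem 2. If a detection algorithm is randomized, we repeat it polynomially many times so that all calls are correct with high probability.

## 3 Exact Algorithms

This section proves the following theorem.

▶ **Theorem 3.** *Let $\Gamma$ have degree $d$. Then Max-CSP($\Gamma$) can be solved*

1. *in polynomial time if $d=0$;*
2. *in $O^*(2^n)$ time if $d=1$ and $\Gamma$ is not cohesive;*
3. *in $O^*((3-\epsilon)^n)$ time, with $\epsilon>0$ depending only on $k$, if $d=1$ and $\Gamma$ is cohesive;*
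4. *in $O^*(n^{cn})$ time, for every $c>\eta_d$, if $d\ge2$.*

For a degenerate language, the constant assignment is optimal. We therefore assume that $\Gamma$ is nondegenerate, and write $F$ for the objective.

### 3.1 Decomposing the Objective

▶ **Lemma 4.** *If $\Gamma$ is not cohesive, every instance has an injective optimal assignment.*

**Proof.** Take an optimal weak order with as many blocks as possible. Suppose that a block can be split into two nonempty parts, and consider the two weak orders that place these parts next to each other. For each constraint, the average of the two new values is at least the old value, because $2g_=\le g_<+g_>$. One of the two orders is thus optimal and has more blocks, a contradiction. ◀

Call a weak order *allowed* if $\Gamma$ is cohesive or the order is linear. For $S\subseteq V$, fix an allowed order $\langle S\rangle$ of $S$: a single block in the cohesive case, and any linear order otherwise. Juxtaposition denotes concatenation.

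▶ **Lemma 5.** *Let $V_1,\dots,V_\ell$ partition $V$, and let $\alpha_i$ range over the allowed orders of $V_i$. Then*

$$F(\alpha_1\cdots\alpha_\ell)=\sum_{U\subseteq[\ell],\,|U|\le d}F_U,$$

*where $F_U$ is an integer that depends only on $(\alpha_i)_{i\in U}$. For fixed $\ell$, it has absolute value $O(m)$ and is computable in polynomial time.*

**Proof.** Let $F^{U'}$ be the value obtained by using $\alpha_i$ for $i\in U'$ and $\langle V_i\rangle$ for $i\notin U'$. Put $F_U=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F^{U'}$. By inclusion–exclusion, $F$ is the sum of all $F_U$. It remains to show that $F_U=0$ for $|U|>d$.

The term $F_U$ is the mixed difference of $F$ between $\alpha_i$ and $\langle V_i\rangle$ over all $i\in U$. We can pass from $\alpha_i$ to $\langle V_i\rangle$ by elementary moves: merges of neighboring blocks in the cohesive case, and swaps of neighboring variables otherwise. By telescoping, $F_U$ is a signed sum of mixed differences with one elementary move in each $V_i$, $i\in U$.

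Consider the contribution of one constraint to such a difference. If some move does not change the order of the constraint's variables, the contribution is zero. Otherwise the moves act at $|U|$ separated sites, and the contribution is $\pm\Delta_Jg$ with $|J|>d$. This is also zero. ◀

If $d=0$, then $\Gamma$ is not cohesive, and Lemma 5 with $\ell=1$ says that all linear orders have the same value. With Lemma 4, this proves part 1.

### 3.2 Dynamic Programming Algorithm

Let $d=1$. Define $\mathrm{dp}(S)$ as the maximum of $F(\alpha\langle V\setminus S\rangle)$ over the allowed orders $\alpha$ of $S$. Then $\mathrm{dp}(\emptyset)=F(\langle V\rangle)$, and $\mathrm{dp}(V)$ is the optimum.

By Lemma 5 for the partition $(T,V\setminus T)$, the effect of rearranging $V\setminus T$ does not depend on the order of $T$. Choosing the last block $S\setminus T$ of $\alpha$ therefore gives

$$\mathrm{dp}(S)=\max_{T\subsetneq S}\{\mathrm{dp}(T)+\Phi(T,S)\},\tag{1}$$

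where

$$\Phi(T,S)=F(\langle T\rangle\langle S\setminus T\rangle\langle V\setminus S\rangle)-F(\langle T\rangle\langle V\setminus T\rangle).$$

There are at most $3^n$ pairs $(T,S)$. If $\Gamma$ is not cohesive, the maximum is restricted to $|S\setminus T|=1$, which leaves at most $n2^n$ pairs. This proves part 2.

### 3.3 Split-and-List Algorithm for Degree One

Let $d=1$ and let $\Gamma$ be cohesive. We evaluate (1) by searching many small boxes, and we enumerate a box only when it yields a new table entry. This way of using a detection algorithm follows [20].

Represent $T\subseteq S$ by a labeling of $V$, with label 1 on $T$, label 2 on $S\setminus T$, and label 3 elsewhere. Each constraint contributes to $\Phi$ a function of the labels of its own variables.

Put $\ell=k+1$, $b=\lfloor n/(2\ell)\rfloor$ and $M=2^b$. Choose disjoint sets $W_1,\dots,W_\ell\subseteq V$ of size $2b$. Partition the labelings of each $W_i$ into classes of size at most $M$, subject to two requirements:

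- Within a class for $W_1$, the set of variables with label 1 is fixed.
- Within a class for $W_2$, the set of variables with label 3 is fixed.

At most $9^b/M+4^b\le2\cdot9^b/M$ classes are needed for each $W_i$. A *box* consists of one class for each $W_i$ and one labeling of the remaining variables. There are $O(3^n/M^\ell)$ boxes.

A box has $\ell$ coordinates. The set $T$ does not depend on the first, and $S$ does not depend on the second. Since $\ell>k$, each constraint is independent of some coordinate. Hence, in a box,

$$\mathrm{dp}(T)+\Phi(T,S)=\psi_1+\dots+\psi_\ell,$$

where $\psi_i$ is independent of coordinate $i$.

We process $s=1,\dots,n$ in increasing order. For each $s$, we process the $O(m)$ possible values $\tau$ of dp in decreasing order. Call $S$ *open* if $|S|=s$ and $\mathrm{dp}(S)$ is not yet set. For each box, we test whether it contains a pair with $S$ open, $|T|<s$ and $\mathrm{dp}(T)+\Phi(T,S)\ge\tau$. If so, we enumerate the box and set $\mathrm{dp}(S)=\tau$ for every such $S$. This computes (1) correctly.

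To perform a test, try the polynomially many values of $(\psi_1,\dots,\psi_\ell)$ with sum at least $\tau$. Each choice defines an $\ell$-partite $(\ell-1)$-uniform hypergraph. Its edges that omit coordinate $i$ are the tuples on which $\psi_i$ has the chosen value. We impose $|T|<s$ on the edges that omit coordinate 1, and openness on those that omit coordinate 2. The test now asks for an $\ell$-clique, and takes $O^*(M^{\ell-\delta})$ time by Theorem 2, where we take $\delta\le1$.

Each successful test sets a new entry, so at most $2^n$ tests succeed. The total time is $O^*(3^nM^{-\delta}+2^nM^\ell)$. Since $2^nM^\ell\le2^{3n/2}$ and $2^{3/2}<3$, part 3 follows.

### 3.4 Split-and-List Algorithm for Higher Degrees

Let $d\ge2$ and $c>\eta_d$. Choose $c'<c$ and $\ell>d$ with $c'\ell\ge d$ such that $\ell$-cliques in $d$-uniform hypergraphs can be detected in $O(M^{c'\ell})$ time.

List the variables of an allowed order increasingly. Single out the blocks that contain the positions $\lceil in/\ell\rceil$ for $1\le i<\ell$. This writes the order as

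$$\alpha_1\langle T_1\rangle\alpha_2\cdots\langle T_{\ell-1}\rangle\alpha_\ell,$$

where each $T_i$ is a block or is empty, and $\alpha_i$ orders a set $V_i$ of size at most $n/\ell$.

Try all of the at most $(2\ell-1)^n$ choices of the sets $V_i$ and $T_i$. Each $V_i$ has at most $M=\lceil n^{n/\ell}\rceil$ allowed orders. By Lemma 5, the objective is a sum of $\binom\ell d$ terms, each depending on $d$ of the orders $\alpha_i$. Guessing the values of these terms gives polynomially many instances of clique detection, as above. The total time is $O^*((2\ell-1)^nn^{c'n})=O^*(n^{cn})$.

Finally, the computed value yields an optimal assignment. In Sections 3.2 and 3.3 we trace back through (1), and here we find the clique by repeatedly halving the parts. This completes the proof of Theorem 3. ◀

## 4 Reductions from Max-SAT and Clique

In Max-$d$-SAT, we are given a multiset of clauses of width at most $d$ on $N$ Boolean variables. In $N\times N$ Clique, we are given a graph on $[N]\times[N]$ and ask for a clique with one vertex in every row.

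▶ **Theorem 6.** *Let $\Gamma$ have degree $d\ge1$. There are polynomial-time reductions to Max-CSP($\Gamma$)*

1. *from Max-2-SAT, with $n=(1+o(1))N$, if $d=1$;*
2. *from Max-$d$-SAT, with $n=(1+o(1))N/\log N$, if $d\ge2$;*
3. *from $N\times N$ Clique, with $n=O(N)$, if $d\ge2$.*

▶ **Corollary 7.** *Suppose that Max-2-SAT has no $O^*(2^{O(N/\log N)})$-time algorithm, or that $N\times N$ Clique has no $2^{O(N)}$-time algorithm. Then Max-CSP($\Gamma$) can be solved in $O^*(2^{O(n)})$ time if and only if $\Gamma$ has degree at most one.*

Throughout this section, $d\ge1$. In particular, $\Gamma$ is nondegenerate, and it is cohesive whenever it is symmetric.

We first force a chain of anchor variables into position. We then confine the other variables to slots in this chain and make them interact. Only nonnegative combinations of constraints are available. To remove negative coefficients, we add multiples of

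$$\Sigma_X=\sum_{f\in\Gamma}\ \sum_{\bar v}f(\bar v),$$

where $\bar v$ ranges over all tuples of the appropriate length from a set $X$ of variables. This instance is invariant under permutations of $X$. Its value therefore depends only on the sequence of block sizes in $X$.

### 4.1 Fixing a Chain

A *chain* is a linearly ordered finite set $Y$ of variables, and $\pi$ denotes an increasing assignment of it. Two assignments are *equivalent on $Y$* if every constraint with variables in $Y$ has the same value under both.

▶ **Lemma 8.** *For every chain $Y$ with $|Y|\ge k$, we can construct in polynomial time an instance $R_Y$ whose optimal assignments are exactly those equivalent to $\pi$. All of them are injective.*

**Proof.** Choose $g^*\in\Gamma$ of minimum arity among the functions not maximized by constant tuples. Its value on a non-injective tuple is a value of a function of smaller arity, and hence is at most $g^*(0,\dots,0)$. Thus all maximizers of $g^*$ are injective. After permuting arguments, increasing tuples are maximizers.

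Let $P$ be the sum of $g^*(\bar v)$ over all increasing tuples $\bar v$ from $Y$. Then $\pi$ is optimal for $P$, and every optimal assignment of $P$ is injective.

Let $Q$ contain each constraint $f(\bar v)$ on $Y$ with multiplicity $f(\pi(\bar v))$. The sum $\sum_{f,\bar v}f(x(\bar v))^2$ is the same for all injective $x$. For such $x$, we therefore have

$$Q(\pi)-Q(x)=\frac12\sum_{f,\bar v}\big(f(\pi(\bar v))-f(x(\bar v))\big)^2 .$$

Take $R_Y=\lambda P+Q$, with $\lambda$ larger than every value of $Q$. ◀

An assignment equivalent to $\pi$ need not be increasing. The next lemma provides the control we need. It plays the role of Cameron's classification [5] in [3].

Call $\Gamma$ *cyclic* if $g(1,2,\dots,\rho)=g(\rho+1,2,\dots,\rho)$ for all $g\in\Gamma$. For a cyclic language, moving the lowest block of an assignment to the top changes no value. An element of $Y$ is *inner* if it has at least $k$ elements on each side under $\pi$.

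▶ **Lemma 9.** *Let $x$ be equivalent to $\pi$ on $Y$.*

1. *If $\Gamma$ is not symmetric, then inner elements that are adjacent under $x$ are adjacent under $\pi$.*
2. *If an inner element is first or last under $x$, then $\Gamma$ is cyclic.*

**Proof.** For part 1, suppose that inner elements $z,z'$ are adjacent under $x$, but $z<y<z'$ under $\pi$. Choose a function $g$ and a site with $g_<\ne g_>$. Fill the other arguments increasingly with elements $\bar a$ below $z$ and $\bar a'$ above $z'$. Under $\pi$, the constraints $g(\bar a,z,y,\bar a')$ and $g(\bar a,z',y,\bar a')$ have values $g_<$ and $g_>$. Under $x$, their tuples have the same order. This contradicts equivalence.

For part 2, let an inner element $z$ be first under $x$; the other case is analogous. Take $k$-element sets $Y_-$ and $Y_+$ below and above $z$ under $\pi$. Let $z'$ be the last element of $Y_-\cup Y_+$ under $x$. Let $Y'$ be the one of the two sets that does not contain $z'$.

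Under $\pi$, no element of $Y'$ lies between $z$ and $z'$. Hence $g(z,\bar y)$ and $g(z',\bar y)$ have equal values for every $g\in\Gamma$ and every tuple $\bar y$ from $Y'$. Under $x$, all of $Y'$ lies between $z$ and $z'$. Choosing $\bar y$ increasing under $x$ shows that $\Gamma$ is cyclic. ◀

### 4.2 Confining Variables to Slots

▶ **Lemma 10.** *There are a chain $C$, consecutive elements $a<a'$ of $C$, and an instance $H$ on $C\cup\{u\}$ with the following properties. When $C$ is assigned increasingly, $H$ has the same value for $u$ below all of $C$ as for $u$ above all of $C$. Moreover, it is maximized exactly when $u=a$ if $\Gamma$ is cohesive, and exactly when $a<u<a'$ otherwise.*

**Proof.** We first construct an instance $G$ with the second property. Take a chain $Y_0$ of length $2k+3$ whose middle element is $u$, with neighbors $z<z'$. Fix $Y_0\setminus\{u\}$ increasingly and let $u$ vary.

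If $\Gamma$ is not symmetric, Lemmas 8 and 9 show that $R_{Y_0}$ is maximized exactly when $z<u<z'$. If $\Gamma$ is symmetric, it is maximized exactly when $u$ is tied with no other element. For a language that is not cohesive, we can thus take $G=R_{Y_0}$ and $(a,a')=(z,z')$.

For a cohesive language, insert a new element $a$ between $z$ and $z'$, and put $a'=z'$. Choose a function $g$ and a site with $2g_=>g_<+g_>$. Set

$$G=\lambda R_{Y_0}+g(\bar c,u,a,\bar c')+g(\bar c,a,u,\bar c'),$$

where $\bar c$ and $\bar c'$ are increasing tuples below $z$ and above $z'$, respectively. Among the positions maximizing $R_{Y_0}$, the last two terms sum to $2g_=$ at $u=a$ and to $g_<+g_>$ elsewhere. For large $\lambda$, the unique maximum is at $u=a$.

It remains to equalize the two ends. Let subscripts $-$ and $+$ denote the values for $u$ below and above the whole chain. Let $X$ consist of the chain and $u$, and put $\bar G=\lambda'\Sigma_X-G$. For large $\lambda'$, this is an instance. Since $\Sigma_X$ is constant on injective assignments,

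$$G_-+\bar G_-=G_++\bar G_+.\tag{2}$$

Let $H$ be the sum of $tG$ and $t$ copies of $\bar G$. The copies share $u$ but have disjoint chains, placed one after another above the chain of $G$. By (2), $H_-=H_+$.

Let $\mu$ be the maximum of $G$. When $u$ is below the chains of all copies, $H=t(G+\bar G_-)$. Its maximum there is $t(\mu+\bar G_-)$, attained at the desired positions.

Otherwise $G=G_+$, and all copies except at most one have value $\bar G_-$ or $\bar G_+$. We have $G_-,G_+\le\mu-1$, so (2) gives $H\le t(\mu-1+\bar G_-)+\max\bar G$. Any $t>\max\bar G$ suffices. ◀

We now build a *frame* with $\sigma$ slots. Place $\sigma$ copies of $C$ in a row. Put $k$ *context anchors* before each copy and $k$ after the last. Call all these variables *marked anchors*. Insert one *unmarked anchor* between every two consecutive marked ones, and $k$ unmarked anchors at each end. The resulting chain $Y$ has length $O(\sigma)$, and all its marked anchors are inner.

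Let $a_s,a'_s$ be the elements $a,a'$ of copy $s$. *Slot $s$* is the point $\pi(a_s)$ in the cohesive case, and the open interval $(\pi(a_s),\pi(a_s'))$ otherwise.

Every variable $u$ outside $Y$ is a *moving variable* and has a nonempty list $S_u\subseteq[\sigma]$. An assignment is *standard* if it equals $\pi$ on $Y$ and puts each $u$ in a slot from $S_u$.

An instance is *tame* if it uses no unmarked anchor and satisfies one more condition when $\Gamma$ is not cohesive: distinct moving variables in a common constraint have disjoint lists.

▶ **Lemma 11.** *Given a frame, the lists and a positive integer $\Lambda$, we can construct an instance $I_0$ in time polynomial in $\Lambda$ and the number of variables, with the following properties. It is constant on standard assignments. For every tame instance $I$ with nonnegative real weights and all values below $\Lambda$, the instance $I_0+I$ has a standard optimal assignment.*

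**Proof.** Let $H_u$ be the sum of the instances $H$ on $u$ and the copies $s\in S_u$. When $Y$ is assigned $\pi$, at most one summand differs from the common end value. So $H_u$ is maximized exactly on the slots in $S_u$. Put

$$I_0=\lambda R_Y+\Lambda\sum_uH_u,$$

where $\lambda$ exceeds $\Lambda$ plus every value of the second term. Let $x$ be optimal for $I_0+I$. By Lemma 8, it is equivalent to $\pi$ on $Y$.

The values of the marked anchors under $x$ cut the line into open intervals, two of them unbounded. We claim that we may assume each interval contains an unmarked anchor.

If $\Gamma$ is symmetric, reorder the blocks so that $Y$ is increasing. Otherwise, suppose first that a marked anchor is first or last in $Y$ under $x$. Then $\Gamma$ is cyclic by Lemma 9. There are more unmarked anchors than intervals, so two unmarked anchors are adjacent in $Y$ under $x$. Rotate the blocks until these two are last and first in $Y$. Now both unbounded intervals contain unmarked anchors. So do the bounded ones, since Lemma 9 forbids two adjacent marked anchors. This proves the claim.

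Choose one unmarked anchor in each interval. For a moving variable $u$, let $\theta(u)$ be the marked anchor tied with $u$, if there is one. Otherwise let it be the chosen anchor in the interval of $u$. Define $x'$ to be $\pi$ on $Y$, with $x'(u)=\pi(\theta(u))$.

Consider a constraint on marked anchors and moving variables, no two of the latter in the same open interval. Replacing each $u$ by $\theta(u)$ preserves the order of its arguments under $x$. By equivalence on $Y$, the constraint has the same value under $x$ and $x'$.

In particular, $H_u(x)=H_u(x')$ for every $u$. If $x'$ were not standard, $x$ would lose at least $\Lambda$ in $I_0$ against a standard assignment, which $I$ cannot repay. Thus $x'$ is standard.

In the cohesive case, it follows that no moving variable lies in an open interval under $x$. In the other case, two variables in the same interval have the same slot under $x'$. By tameness, they share no constraint of $I$. Hence $I(x')=I(x)$, and $x'$ is optimal. ◀

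### 4.3 Making Variables Interact

Let $\xi_{u,s}\in\{0,1\}$ indicate that $u$ is in slot $s$. A tame instance *realizes* a function of these indicators if, on standard assignments, it equals that function plus a constant.

▶ **Lemma 12.** *There is a positive integer $\kappa$, depending only on $\Gamma$, with the following property. Let $1\le r\le d$, and let $u_1,\dots,u_r$ be moving variables with $\max S_{u_i}<\min S_{u_{i+1}}$ for all $i<r$. For any $s_i\in S_{u_i}$, both functions $\pm\kappa\prod_i\xi_{u_i,s_i}$ can be realized by instances constructed in $\sigma^{O(1)}$ time.*

**Proof.** We use induction on $r$. Suppose that $\kappa_{r-1}$ works for all shorter products, where $\kappa_0=1$. Write $\xi_i=\xi_{u_i,s_i}$. Fix $g$ and a separated set $J=\{j_1<\dots<j_r\}$ with $\Delta_Jg\ne0$.

For $T\subseteq J$, form a tuple $\bar v_T$ as follows. Position $j_i$ holds $u_i$. Position $j_i+1$ holds $a_{s_i}$ if $j_i\in T$, and $a'_{s_i}$ otherwise. The remaining positions hold context anchors, chosen independently of $T$ so that $\bar v_\emptyset$ is increasing when all $\xi_i=1$. On standard assignments,

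$$\sum_{T\subseteq J}(-1)^{|T|}g(\bar v_T)=\Delta_Jg\cdot\prod_i\xi_i.\tag{3}$$

Indeed, if all $\xi_i=1$, the left side is the definition of $\Delta_Jg$. If $\xi_i=0$, exchanging $a_{s_i}$ and $a'_{s_i}$ does not change the order of the tuple, so the terms cancel in pairs.

Let $X$ be the set of variables occurring in (3). For every integer $\lambda\ge1$, adding $\lambda\Sigma_X$ to the left side gives a tame instance.

If $\Gamma$ is not cohesive, standard assignments are injective on $X$, so $\Sigma_X$ is constant. If $\Gamma$ is cohesive, the only possible ties in $X$ are $u_i=a_{s_i}$. When this tie occurs, exactly $j_i-1$ anchors of $X$ and $i-1$ moving variables of $X$ lie below it. Thus the block sizes are determined by $\xi_1,\dots,\xi_r$. In both cases, $\Sigma_X$ equals a multilinear integer polynomial in the $\xi_i$ that depends only on $g$ and $J$.

For at least one $\lambda\in\{1,2\}$, the resulting instance has a nonzero coefficient $\gamma$ on $\prod_i\xi_i$. Multiply it by $\kappa_{r-1}$ and cancel the shorter products by induction. This realizes $\gamma\kappa_{r-1}\prod_i\xi_i$, with the same $\gamma$ for every choice of slots.

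The products for all choices of $s_1,\dots,s_r$ sum to 1. Summing the instances for all the other choices therefore realizes the opposite sign. Take $\kappa_r=|\gamma|\kappa_{r-1}$ and $\kappa=\kappa_d$. ◀

### 4.4 Making Polynomials Multipartite

Lemma 12 connects only variables with disjoint lists, and a frame of negligible size has room for few long disjoint lists. Copying variables would cost a constant factor in the exponent. We instead add a small number of checksums. The construction gives each variable several disjoint recovery sets, as in batch codes [10].

A multilinear polynomial on a partitioned set of Boolean variables is *multipartite* if each monomial contains at most one variable from each part.

▶ **Lemma 13.** *Fix $e\ge2$. In polynomial time, we can extend $N$ Boolean variables to $(1+o(1))N$ Boolean variables in $K=(\log N)^{O(1)}$ parts, and construct:*

1. *a multipartite quadratic polynomial $Z\ge0$ such that every assignment of the original variables extends to a zero of $Z$;*
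2. *for each monomial $\mu$ of degree at most $e$ in the original variables, a multipartite polynomial $\tilde\mu$ of degree at most $e$ that equals $\mu$ whenever $Z=0$.*

*All coefficients are polynomially bounded integers.*

**Proof.** Put $q=\lceil\log N\rceil$. After adding $o(N)$ dummy variables, write the variables as $y_{z,j}$ with $z\in[q]^{e-1}$ and $j\in[L]$. Each $z$ indexes a part.

For every axis-parallel line $\lambda$ of $[q]^{e-1}$ and every $0\le t\le\lfloor\log q\rfloor$, add a part with variables $c_{\lambda,t,j}$, $j\in[L]$. The number of new parts is $O(q^{e-2}\log q)=o(q^{e-1})$. Define

$$Z=\sum_{\lambda,j}\Big(\sum_{z\in\lambda}y_{z,j}-\sum_t2^tc_{\lambda,t,j}\Big)^2 .$$

Each bracket contains at most one variable from each part. After replacing $v^2$ by $v$, the polynomial $Z$ is multipartite. It vanishes exactly when the new variables are the binary digits of the line sums.

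When $Z=0$, each $y_{z,j}$ has $e$ linear expressions. One is the variable itself, and the others come from solving the equations of the $e-1$ lines through $z$. These expressions use pairwise disjoint sets of parts.

Construct $\tilde\mu$ one factor at a time. Each monomial obtained so far meets at most $e-1$ parts, so some expression for the next factor avoids all of them. Multiply the monomial by that expression. The result stays multipartite, and its coefficients are bounded by $q^{O(e)}$. ◀

### 4.5 Completing the Reductions

We prove a stronger statement, which is used again in Section 5. A *weight vector* $w$ gives a nonnegative real weight to each constraint, and $w(x)$ is the value of $x$.

▶ **Proposition 14.** *Let $e=\max(d,2)$. Given positive integers $N$ and $B$, we can construct in time polynomial in $N$ and $B$ a set of $n$ variables, a positive integer $\kappa'$, and integral affine maps $p\mapsto w_p$ and $p\mapsto c_p$ with polynomially bounded coefficients, such that*

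$$\max_x w_p(x)=\kappa'\max_{y\in\{0,1\}^N}p(y)+c_p.$$

*Here $p$ ranges over the multilinear polynomials of degree at most $e$ with real coefficients in $[-B,B]$, and $w_p$ is a weight vector. The number $n$ depends only on $N$. It is $(1+o(1))N$ if $d=1$, and $(1+o(1))N/\log N$ if $d\ge2$.*

**Proof.** Apply Lemma 13. We encode its Boolean variables by slots so that a fixed positive multiple of every multipartite monomial of degree at most $e$ is realizable with both signs. There are three cases.

*Case 1: $d\ge2$.* Put $b=\lfloor\log(N/(K\log^2N))\rfloor=(1-o(1))\log N$. Use $K2^b$ slots, and give each part its own run of $2^b$ consecutive slots. Cut each part into groups of $b$ bits, allowing one shorter group. Represent each group by one moving variable whose list is the run of its part; its slot encodes the bits.

A multipartite monomial is a sum of polynomially many products covered by Lemma 12. There are $(1+o(1))N/\log N$ moving variables and $O(N/\log^2N)$ anchors.

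*Case 2: $d=1$ and $\Gamma$ is not symmetric.* Use $2K$ slots. A bit $y_u$ in part $i$ is represented by a moving variable $u$ with list $\{i,K+i\}$, where the second slot means 1. Lemma 12 realizes the linear terms.

If $u$ is in an earlier part than $v$, then $v<u$ exactly when $y_u(1-y_v)=1$. Choose a function $g$ and a site with $g_<\ne g_>$. Let $\bar c$ and $\bar c'$ be increasing tuples of context anchors before and after all slots. The constraints $g(\bar c,u,v,\bar c')$ and $g(\bar c,v,u,\bar c')$ realize $\pm(g_<-g_>)y_u(1-y_v)$. Cancelling the linear term gives both signs of a multiple of $y_uy_v$.

*Case 3: $d=1$ and $\Gamma$ is symmetric.* Here $\Gamma$ is cohesive. Use two slots, and give both to the moving variable of every bit. Lemma 12 again realizes the linear terms.

Apply a function witnessing cohesion to $u,v$ at its site, with distinct context anchors as the other arguments. This realizes a positive multiple of the indicator of $y_u=y_v$. The function $g^*$ from Lemma 8 similarly realizes a negative multiple. The indicator equals $1-y_u-y_v+2y_uy_v$, so we again obtain both signs of a multiple of $y_uy_v$.

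In Cases 2 and 3, the total number of variables is $(1+o(1))N$. In every case, we now have a common multiple $\kappa''$, instances $I^\pm_\mu$ realizing $\pm\kappa''\tilde\mu$, and an instance $I_Z$ realizing $-\kappa''Z$. For $p=\sum_\mu p_\mu\mu$, put

$$I_p=\lambda_0I_Z+\sum_\mu\big((B+p_\mu)I_\mu^++(B-p_\mu)I_\mu^-\big).$$

This realizes $2\kappa''\sum_\mu p_\mu\tilde\mu-\lambda_0\kappa''Z$, with an additive constant that is affine in $p$. Choose a polynomially bounded $\lambda_0>4B\sum_\mu\max|\tilde\mu|$. Then the best standard assignments have $Z=0$.

Finally, apply Lemma 11 with one polynomially bounded $\Lambda$ exceeding all values of all $I_p$. Set $w_p=I_0+I_p$ and $\kappa'=2\kappa''$. ◀

**Proof of Theorem 6.** The number of satisfied clauses of width at most $e$ is a multilinear integer polynomial of degree at most $e$. Its coefficients are bounded by the number of clauses. Proposition 14 thus gives parts 1 and 2.

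For part 3, use $2N$ slots. Give $u_1,\dots,u_N$ the first $N$ slots and $v_1,\dots,v_N$ the others. By Lemma 12, we can realize $\kappa$ times the sum of $\xi_{u_i,s}\,\xi_{v_{i'},N+s'}$ over the following choices:

- $i=i'$ and $s=s'$;
- $i\ne i'$, and the vertices $(i,s)$ and $(i',s')$ are adjacent.

On standard assignments, this sum is at most $N^2$. Equality holds exactly when the $u_i$ and the $v_i$ select the same clique. Adding the instance $I_0$ of Lemma 11 completes a reduction with $O(N)$ variables. ◀

Corollary 7 follows from Theorems 3 and 6.

## 5 Lower Bounds for Dynamic Programming

Pure dynamic programming is commonly modeled by $(\max,+)$-circuits [13]. We use a generous version. The leaves are arbitrary affine functions of the weight vector, and the gates are binary maxima and sums. A circuit for $\Gamma$ on $n$ variables must output the optimum for every weight vector. Let $\mathrm{DP}_\Gamma(n)$ be the minimum number of gates.

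▶ **Theorem 15.** *Let $\Gamma$ have degree $d$.*

1. *If $d=0$, a single leaf suffices.*
2. *If $d=1$, then $2^{n-o(n)}\le\mathrm{DP}_\Gamma(n)\le O(3^n)$. If $\Gamma$ is not cohesive, the upper bound improves to $O(n2^n)$.*
3. *If $d\ge2$, then $n^{n-o(n)}\le\mathrm{DP}_\Gamma(n)\le n^n$.*

*For the point algebra, $\mathrm{DP}_\Gamma(n)=\Theta(3^n)$.*

The lower bounds use an exchange argument for polytopes whose vertices are pairwise adjacent. Related arguments for the clique polytope appear in [9].

▶ **Lemma 16.** *Let $\mathcal P$ be a linear space of real functions on a finite set $\mathcal Y$, where $|\mathcal Y|\ge2$. Suppose that for all $y,y'\in\mathcal Y$, possibly equal, some $p\in\mathcal P$ has exactly $\{y,y'\}$ as its set of maximizers. Then every $(\max,+)$-circuit that computes $h(p)=\max_yp(y)$ on an open neighborhood $\mathcal O$ of $0$ has at least $|\mathcal Y|/2$ gates.*

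**Proof.** Write $e_y(p)=p(y)$. For each $y$, choose $p_y\in\mathcal O$ whose only maximizer is $y$. Evaluate the circuit at $p_y$. Keep one maximizing input wire at each max gate, and both wires at each sum gate.

The kept wires define an affine function $\ell_{\gamma,y}$ at every node $\gamma$. It is at most the function computed by $\gamma$, with equality at $p_y$. At the output it equals $e_y$, since $h=e_y$ near $p_y$. Say that $y$ *uses* $\gamma$ if kept wires connect $\gamma$ to the output.

Suppose that distinct $y,y'$ both use $\gamma$, and put $D=\ell_{\gamma,y'}-\ell_{\gamma,y}$. Unfold the circuit into a formula and exchange the choices below one occurrence of $\gamma$. This gives

$$e_y+D\le h,\qquad e_{y'}-D\le h\qquad\text{on }\mathcal O.$$

By assumption, $h=e_y=e_{y'}$ on a nonempty relatively open part of the hyperplane $e_y=e_{y'}$ inside $\mathcal O$. There $D=0$. Thus $D$ is a scalar multiple of $e_{y'}-e_y$.

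No three of the $e_y$ are collinear, since each is the unique maximum somewhere. Consequently, on the users of $\gamma$, the map $y\mapsto\ell_{\gamma,y}$ is either constant or injective. Call $\gamma$ *active* if this map is not constant. The output is active, leaves are not, and every active sum gate has an active input.

For each $y$, descend from the output along its kept wires through active nodes for as long as possible. The walk ends at an active max gate whose kept wire leads to an inactive node. Two different elements cannot end at the same wire: their functions differ at the gate, and so would differ at that node. Each max gate has two input wires, which proves the bound. ◀

**Proof of Theorem 15.** The upper bounds follow from Sections 3.1 and 3.2, which apply equally to real weights, and from taking the maximum over all weak orders.

For the lower bounds, let $\mathcal P$ consist of the polynomials of degree at most two on $\{0,1\}^N$. With dist denoting Hamming distance, the polynomial $-\mathrm{dist}(\cdot,y)\,\mathrm{dist}(\cdot,y')$ has maximizers exactly $y$ and $y'$.

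Apply Proposition 14 with $B=1$ and the largest $N$ for which at most $n$ variables are needed. Substitute $w_p$ into a circuit for $\Gamma$, subtract $c_p$ with one more sum gate, and divide all leaves by $\kappa'$. The result computes $h$ near $0$. Lemma 16 gives $\mathrm{DP}_\Gamma(n)\ge2^{N-1}-1$. Here $N=(1-o(1))n$ for $d=1$, and $N=(1-o(1))n\log n$ for $d\ge2$.

Now consider the point algebra, which has degree one. Use very heavy constraints to force $a_1<a_2<a_3$. For every other variable $u$, add the three constraints $u=a_i$ with equal heavy weights. The remaining choices form $\mathcal Y=[3]^{n-3}$.

Let $\mathcal P$ be spanned by the indicators of $z_u=i$ and of $z_u=z_v$ on $\mathcal Y$. Both $=$ and $\ne$ are available, so a circuit for the point algebra computes $h$ near $0$ after an affine substitution.

To check the hypothesis of Lemma 16, fix $y,y'$ and heavily penalize $z_u\notin\{y_u,y'_u\}$. For each $u$ with $y_u\ne y'_u$, let the bit $b_u$ record which of the two values is chosen. Any two 2-element subsets of $[3]$ intersect, so the coefficient of $b_ub_v$ in the indicator of $z_u=z_v$ is $\pm1$ or $\pm2$. Hence, on the unpenalized assignments, $\mathcal P$ can express $-\sum_{u,v}(b_u-b_v)^2$. Its maximizers are exactly $y$ and $y'$. Lemma 16 now gives the bound $\Omega(3^n)$. ◀

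## References

1. J. Alman, B. Li, N. Pant, K. Pratt, and R. Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.
2. M. Bodirsky, É. Bonnet, and Ž. Semanišinová. A complexity dichotomy for temporal valued constraint satisfaction problems. arXiv:2409.07285, 2024.
3. M. Bodirsky and J. Kára. The complexity of temporal constraint satisfaction problems. *Journal of the ACM*, 57(2), 2010.
4. H. L. Bodlaender, F. V. Fomin, A. M. C. A. Koster, D. Kratsch, and D. M. Thilikos. A note on exact algorithms for vertex ordering problems on graphs. *Theory of Computing Systems*, 50(3), 2012.
5. P. J. Cameron. Transitivity of permutation groups on unordered sets. *Mathematische Zeitschrift*, 148, 1976.
6. T. M. Chan, R. Itakura, Z. Ma, and Y. Yu. The 3-uniform hyperclique hypothesis is false. arXiv:2611.06813, 2026.
7. Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
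8. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
9. P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *Proc. CCC*, 2021.
10. Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Batch codes and their applications. In *Proc. STOC*, 2004.
11. Y. Iwata and Y. Yoshida. Exact and approximation algorithms for the maximum constraint satisfaction problem over the point algebra. In *Proc. STACS*, 2013.
12. B. M. P. Jansen and M. Włodarczyk. Optimal polynomial-time compression for Boolean Max CSP. arXiv:2002.03443, 2020.
13. S. Jukna. *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.
14. E. J. Kim and D. Gonçalves. On exact algorithms for Permutation CSP. arXiv:1203.2801, 2012.
15. A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. In *Proc. SODA*, 2018.
16. C. Liu and B. Meng. Exact counting dichotomies for temporal and permutation CSPs. arXiv:2612.45250.
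17. D. Lokshtanov, D. Marx, and S. Saurabh. Slightly superexponential parameterized problems. *SIAM Journal on Computing*, 47(3):675–702, 2018.
18. H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.
19. OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
20. V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5), 2018.
21. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348(2):357–365, 2005.
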